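# The Price of Bias Adjustment in Volatility Models with Heavy-Tailed Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much variance must be paid to reduce bias in the asymmetric realized GARCH-Itô model when the jumps have only a finite $2b$-th moment, $1<b<2$. The parameter at issue is the mean jump variation, which enters the GARCH intercept and every volatility forecast. Over jump laws with bounded intensity $\lambda$ and $\lambda E|J|^{2b}\le v$, the bias range $\mathsf B$ and the largest variance $\mathsf V<\infty$ of any estimator based on $n$ days satisfy
$$\mathsf B^{2-b}(n\mathsf V)^{b-1}\ge (b-1)^{2(b-1)}(2-b)^{2(2-b)}\,v$$
once $n\mathsf V$ exceeds an explicit constant. Given sufficiently accurate daily jump variation estimates, a self-tuned estimator shows that the right side is best possible. The Huber estimator does not attain it. When the jumps are observed, we find the minimal variance in closed form for all $\mathsf B$ below an explicit multiple of $n^{(1-b)/b}$, and the exact minimax mean squared error for $b$ near one. Finally, for regularly varying tails, the error of any estimator that stays asymptotically unbiased under small local changes of the tail asymptotically dominates a stable law in convex order.

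## 1 Introduction

Volatility forecasts are now commonly built from high-frequency data. For example, the realized GARCH model uses realized measures as innovations (Hansen et al., 2012), and GARCH-Itô models embed daily recursions in continuous-time price processes (Kim and Wang, 2016; Song et al., 2021). Returns are heavy-tailed (Cont, 2001), so the daily quadratic variation may have infinite variance. Kim and Shin (2022) addressed this with the asymmetric realized GARCH-Itô (ARGI) model, whose jumps have only a finite $2b$-th moment.

They proposed two estimators with rate $n^{(1-b)/b}$. The Huber estimator has a non-negligible bias. The Adjusted-Huber estimator removes this bias, but it has a stable limit, and it forecast worse in their empirical study. This raises the question of whether a different adjustment could be cheaper.

The literature on heavy-tailed estimation mainly treats deviation bounds. For example, the rate $n^{(1-b)/b}$ is optimal for means (Devroye et al., 2016) and for regression (Sun et al., 2020; Tajdini et al., 2026). Dang et al. (2023) gave distribution-specific bounds up to constants, and van Parys and Zwart (2026) studied sharp constants at high confidence. These results do not separate bias from variance.

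On the other hand, Liu and Brown (1993) showed that unbiasedness can force infinite variance in singular problems, and Derumigny and Schmidt-Hieber (2023) developed general lower bounds for the bias-variance trade-off. Low (1995) solved the trade-off exactly for linear functionals in Gaussian white noise, where affine estimators are optimal. We know of no sharp result of this kind under a moment condition of order $b<2$.

In this paper, we obtain such results for the mean jump variation of the ARGI model.

1. For every jump law, we give a lower bound on the range of the bias under a variance constraint. One estimator matches it whenever the bias dominates the standard deviation and the latter dominates $n^{-1/2}$ and the high-frequency error. This yields the inequality in the abstract, with the best constant.
2. For observed jumps, we compute the finite-sample frontier exactly when the bias is below an explicit multiple of $n^{(1-b)/b}$. We also compute the minimax mean squared error for $b$ near one.
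3. For regularly varying tails, we show that no locally asymptotically unbiased estimator improves on a stable law under any convex loss.

The lower bounds hold even if the price and volatility paths are observed and all other parameters are known. They also apply to the GARCH intercept and to volatility forecasts.

Section 2 describes the model, and Section 3 states the results. Section 4 compares the bounds with the Huber estimator, and Section 5 concludes. All proofs are in the Appendix.

## 2 Jump variation in asymmetric realized GARCH-Itô models

In the ARGI model, the log-price follows
$$dX_t=\mu\,dt+\sigma_t\,dB_t+J_t\,dL_t,$$
where $L_t$ is a Poisson process with intensity $\lambda$ and the jump sizes are i.i.d. At integer times,
$$\sigma_d^2=\omega+\gamma\sigma_{d-1}^2+\beta\int_{d-1}^d\sigma_t^2dt-\alpha(X_d-X_{d-1}).$$
Define the daily jump variation and its mean by
$$Q_d=\int_{d-1}^dJ_t^2\,dL_t,\qquad \vartheta=EQ_d=\lambda E(J^2).$$

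By Proposition 1 of Kim and Shin (2022) and its proof, the conditional mean $h_d$ of the total variation $\int_{d-1}^d\sigma_t^2dt+Q_d$ follows a GARCH recursion with intercept $\omega^g$, and
$$h_d=h_d^c+\vartheta,\qquad \omega^g=\omega^c+(1-\gamma)\vartheta. \tag{2.1}$$
Here $h_d^c$ is an affine function of $\sigma_{d-1}^2$. Its coefficients and $\omega^c$ depend on the jump law only through $\lambda E(J)$.

The regression error is $Q_d-\vartheta$ plus the innovation of the integrated volatility, which is linear in the jumps. The infinite variance is therefore due to $Q_d$, and we take $\vartheta$ as the parameter of interest.

## 3 Estimation procedures and lower bounds

### 3.1 A model setup

Let $J_1,J_2,\ldots$ be the jumps in $[0,n]$. Let $\nu$ be $\lambda$ times the law of $J^2$, so that $\vartheta(\nu)=\int y\,\nu(dy)$. An estimator $T$ is any function of the data, possibly randomized, and $\mathrm{bias}_\nu(T)=E_\nu T-\vartheta(\nu)$. We write $\|\cdot\|_p$ for the $L^p$ norm, $m$ for the number of observations per day, and $C$ for generic constants.

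**Assumption 1.**

(a) The jump times and squared jump sizes form a Poisson process on $[0,n]\times(0,\infty)$ with intensity $dt\,\nu(dy)$, where $\nu$ is finite and $\vartheta(\nu)<\infty$. The conditional law of the data given this process does not depend on $\nu$.

(b) There are estimators $JV_d\ge0$ with $\max_{d\le n}\|JV_d-Q_d\|_2\le\epsilon_m$, for every $\nu$ under consideration.

**Remark 1.** Assumption 1(a) is in force throughout. It holds when the paths are generated from the jumps by a fixed rule, using initial values, Brownian motions, jump signs and noises that have a fixed law and are independent of the Poisson process. The rule may include any device that keeps $\sigma_t^2$ nonnegative, and the data may include the paths of $X$ and $\sigma$.

Assumption 1(b) is needed only for estimators computed from noisy data. With $\epsilon_m=Cm^{-1/4}$, it is a uniform version of the jump variation part of Assumption 1(e) in Song et al. (2021).

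**Remark 2.** With symmetric jump signs, $h_{n+1}^c$ and $\omega^c$ in (2.1) do not involve $\nu$. A forecast $\hat h_{n+1}$ then has error $T-\vartheta$, where $T=\hat h_{n+1}-h_{n+1}^c$. An estimator $\hat\omega^g$ has error $(1-\gamma)(T-\vartheta)$, where $T=(\hat\omega^g-\omega^c)/(1-\gamma)$. Hence all lower bounds below carry over to these two problems.

Fix $b\in(1,2)$ and $v,\bar\lambda\in(0,\infty)$. Define
$$\mathcal N=\Big\{\nu:\ \nu(0,\infty)\le\bar\lambda,\ \int y^b\,\nu(dy)\le v\Big\},\qquad r_n=v^{1/b}n^{(1-b)/b},$$
$$\mathsf B(T)=\sup_{\nu\in\mathcal N}\mathrm{bias}_\nu(T)-\inf_{\nu\in\mathcal N}\mathrm{bias}_\nu(T),\qquad \mathsf V(T)=\sup_{\nu\in\mathcal N}\mathrm{Var}_\nu(T).$$
The largest absolute bias is at least $\mathsf B(T)/2$, with equality after a suitable constant is added to $T$. For $\epsilon_m=Cm^{-1/4}$, the condition $\epsilon_m=o(r_n)$ used below is the sampling condition $n^{4(b-1)/b}/m\to0$ of Kim and Shin (2022).

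### 3.2 A sharp bias-variance inequality

For $w>0$, let
$$\mathcal D(\nu,w)=\sup_{s>0}\Big\{\int\frac{sy^2}{1+sy}\,\nu(dy)-ws\Big\}.$$
Our first theorem needs no moment of order $b$. It compares $\nu$ with the measures $\nu'\le\nu$, which arise by deleting jumps.

**Theorem 1.** *If $\mathrm{Var}_{\nu'}(T)\le\delta^2$ for all $\nu'\le\nu$, then*
$$\sup_{\nu'\le\nu}\mathrm{bias}_{\nu'}(T)-\mathrm{bias}_\nu(T)\ \ge\ \mathcal D(\nu,n\delta^2).$$

To match this bound, choose an acceptable standard deviation $\delta>0$ and a tolerance $\eta\in(0,1]$, and set
$$\hat\vartheta_\delta=\min_{s\ge1/(\eta n\delta)}\Big\{\frac1n\sum_{d=1}^n\frac{JV_d}{1+s\,JV_d}+n\delta^2s\Big\}.$$
This is a convex problem in one variable, and $1/s$ acts as a data-driven truncation level. We call $\hat\vartheta_\delta$ the self-tuned estimator. Given $\delta$, it uses neither $b$ nor $v$.

**Theorem 2.** *Under Assumption 1(b), for every $\nu$ with $\vartheta(\nu)^2<n\delta^2$,*
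$$\mathrm{Var}_\nu(\hat\vartheta_\delta)^{1/2}\le\delta\sqrt{1+\eta^2}+\epsilon_m,$$
$$-\mathcal D\big(\nu,n\delta^2-\vartheta(\nu)^2\big)-7\delta-\epsilon_m\ \le\ \mathrm{bias}_\nu(\hat\vartheta_\delta)\ \le\ \delta/\eta+\epsilon_m.$$

Theorems 1 and 2 apply to any class of jump laws that has bounded $\vartheta$ and is closed under deletion of jumps. For the class $\mathcal N$, let
$$K_*=(b-1)^{2(b-1)}(2-b)^{2(2-b)},\qquad w_0=v\,(v/\bar\lambda)^{(2-b)/b}.$$

**Corollary 1.** *(a) For every $n$ and every estimator with $\mathsf V(T)<\infty$,*
$$\mathsf B(T)^{2-b}\,\max\{n\mathsf V(T),w_0\}^{b-1}\ \ge\ K_*v. \tag{3.1}$$

*(b) Suppose that Assumption 1(b) holds, $n^{-1/2}+\epsilon_m=o(\delta_n)$ and $\delta_n=o(r_n)$. For $T=\hat\vartheta_{\delta_n}$ with $\eta$ fixed, the upper limit of the left side of (3.1) is at most $(1+\eta^2)^{b-1}K_*v$. Thus $K_*$ cannot be increased.*

**Remark 3.** Let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Since $2\sqrt w\,H=\inf_s(ws+H^2/s)$, pointwise minimization gives
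$$\vartheta(\nu)-\mathcal D(\nu,w)=\inf_{\nu'\le\nu}\{\vartheta(\nu')+2\sqrt w\,H(\nu,\nu')\}.$$
This is the Lipschitz envelope of McShane (1934) in the Hellinger metric. Theorem 1 integrates the Cramér-Rao inequality in that metric, and $\hat\vartheta_\delta$ is an empirical version of the envelope. The use of Hellinger geometry for functionals goes back to Donoho and Liu (1991). A data-driven truncation level, chosen by a different equation, appears in Wang et al. (2021).

### 3.3 The exact frontier for small bias

Bias adjustment concerns biases that are small relative to $r_n$. In this range, the frontier can be found exactly. Let
$$c=\frac{2(b-1)}b\in(0,1),\qquad 0<u\le\frac{c(1-c)}{12},\qquad p=1-e^{-u},$$
$$\mathsf B_u=u^{-1/b}(u-cp)\,r_n,\qquad \mathsf V_u=u^{-2/b}c^2p(1-p)\,r_n^2.$$
The map $u\mapsto\mathsf B_u$ increases continuously from zero. For example, when $b=3/2$ it covers all bias ranges up to $0.089\,r_n$.

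To define the optimal estimator, put
$$x_0=(c^2e^{c-1})^{1/(2-b)},\qquad x_1=(1-c)^{-1/(b-1)},\qquad \chi_0(x)=p+\sqrt{p^2+(1-2p)x^b},$$
$$\psi(x)=\min\{x,\ c\chi_0(x\wedge x_1)\},\qquad \chi(x)=\frac{\psi(x)}c\min\Big\{\frac x{x_0},1\Big\},\qquad f=\psi-c\chi.$$
With $a_n=(nv/u)^{1/b}$, let
$$\tilde\vartheta_u=\frac{a_n}n\Big[\sum_kf(J_k^2/a_n)+c\Big\{1-\prod_k\big(1-\chi(J_k^2/a_n)\big)\Big\}\Big]. \tag{3.2}$$

**Theorem 3.** *Let $n\bar\lambda\ge2$ and $0<u\le c(1-c)/12$.*

*(a) Every estimator with $\mathsf B(T)\le\mathsf B_u$ has $\mathsf V(T)\ge\mathsf V_u$.*

*(b) If the jumps are observed, then $\mathsf B(\tilde\vartheta_u)=\mathsf B_u$ and $\mathsf V(\tilde\vartheta_u)=\mathsf V_u$.*

*(c) Suppose that Assumption 1(b) holds with $\epsilon_m=o(r_n)$, and fix $u$. In (3.2), replace the squared jumps by $JV_1,\ldots,JV_n$, and clip the product at a level that tends to infinity sufficiently slowly. The resulting estimator satisfies $\mathsf B/\mathsf B_u\to1$ and $\mathsf V/\mathsf V_u\to1$.*

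Without a bias constraint, the same least favorable family gives the exact minimax risk for very heavy tails.

**Theorem 4.** *Let $n\bar\lambda\ge2$. For every $b\in(1,2)$,*
$$\inf_T\sup_{\nu\in\mathcal N}E_\nu\{T-\vartheta(\nu)\}^2\ \ge\ r_n^2\,\max_{u>0}\frac{u^{2(b-1)/b}}{(1+e^{u/2})^2}.$$
*There is an absolute constant $b_0>1$ such that equality holds for $1<b\le b_0$ when the jumps are observed.*

**Remark 4.** Both lower bounds compare a price without jumps to one with rare jumps of a single size. Two-point families are known to be least favorable for a normal mean in a short interval (Casella and Strawderman, 1981). The work in Theorems 3 and 4 lies in showing that two points remain least favorable in the infinite-dimensional class $\mathcal N$.

### 3.4 Asymptotically unbiased estimators

We now remove the bias entirely, in a setting where stable limits arise. In this subsection, $\nu_0(y,\infty)$ is regularly varying with index $-b$, and $a_n$ satisfies $n\nu_0(a_n,\infty)\to1$. The average $\bar\vartheta_n=n^{-1}\sum_dQ_d$ is unbiased, and
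$$\frac n{a_n}\{\bar\vartheta_n-\vartheta(\nu_0)\}\overset d\to S,$$
where $S$ is the mean zero stable variable with Lévy measure $bx^{-b-1}dx$ on $(0,\infty)$.

Fix any $\varepsilon>0$. Let $\Phi$ be the set of continuous functions $\phi:[0,\infty)\to[0,\varepsilon]$ that vanish near zero. For $\phi\in\Phi$ and estimators $T_n$, define
$$\nu_{n,\phi}(dy)=e^{-\phi(y/a_n)}\nu_0(dy),\qquad Z_{n,\phi}=\frac n{a_n}\{T_n-\vartheta(\nu_{n,\phi})\},\qquad Z_n=Z_{n,0}.$$
These alternatives delete each of the largest jumps with probability at most $\varepsilon$.

**Theorem 5.** *(a) Suppose that $E_{\nu_{n,\phi}}Z_{n,\phi}\to0$ for every $\phi\in\Phi$. Then, for every convex $\ell:\mathbb R\to\mathbb R$,*
$$\liminf_{n\to\infty}E_{\nu_0}\ell(Z_n)\ge E\ell(S).$$
*If also $\|Z_n\|_q\to\|S\|_q$ under $\nu_0$ for some $q\in(1,b)$, then $\|T_n-\bar\vartheta_n\|_q=o(a_n/n)$.*

*(b) Suppose instead that, for every $\phi\in\Phi$, $Z_{n,\phi}$ converges in distribution under $\nu_{n,\phi}$ to a law with mean zero. Then the limit $Z$ of $Z_n$ under $\nu_0$ satisfies $E\ell(Z)\ge E\ell(S)$ for every convex $\ell$.*

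**Remark 5.** Theorem 5 is an asymptotic counterpart of the theorem of Lehmann and Scheffé (1950). Part (b) concerns unbiasedness of the limit, which is what the Adjusted-Huber estimator aims at. It forces $E|Z|^b=\infty$, so an adjustment that remains valid under these alternatives cannot have a normal limit at this rate. The normal limit of Peng (2001) for a heavy-tailed mean rests on a second-order tail condition, and is not claimed under such alternatives.

## 4 A comparison with the Huber estimator

Let $\ell_\tau(x)=x^2$ for $|x|\le\tau$, and $\ell_\tau(x)=2\tau|x|-\tau^2$ otherwise. Specialized to $\vartheta$, the Huber procedure is
$$\hat\vartheta_H=\arg\min_{0\le t\le\bar t}\ \sum_{d=1}^n\ell_{\tau_n}(JV_d-t),\qquad \tau_n=c_\tau n^{1/b},$$
where $\bar t>\sup_{\mathcal N}\vartheta$ is fixed.

**Proposition 1.** *Under Assumption 1(b) with $\epsilon_m=o(r_n)$, for every $c_\tau>0$,*
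$$\mathsf B(\hat\vartheta_H)^{2-b}\{n\mathsf V(\hat\vartheta_H)\}^{b-1}\to K_Hv,\qquad K_H=\{(b-1)^{b-1}b^{-b}\}^{2-b}.$$
*For the estimator $n^{-1}\sum_k\min\{J_k^2,\ \tau_n^{1-b/2}|J_k|^b\}$, based on observed jumps, the same product equals $K_0v$ for all large $n$, where $K_0=c^{2(b-1)}(1-c)^{2-b}$. Moreover, $K_*\le K_0<K_H$.*

With observed jumps, the optimal constant therefore lies between $K_*$ and $K_0$ at every bias level of order $r_n$. It tends to $K_0$ as $\mathsf B/r_n\to0$, by Theorem 3, and it is $K_*$ in the regime of Corollary 1(b). No choice of $c_\tau$ makes the Huber estimator optimal. Table 1 gives the size of its loss.

**Table 1.** Ratio of the Huber estimator's worst-case variance to the minimal one, at equal bias range.

| | $b=1.25$ | $b=1.5$ | $b=1.75$ |
|---|---|---|---|
| Small bias: $(K_H/K_0)^{1/(b-1)}$ | 4.43 | 2.60 | 1.75 |
| Large bias: $(K_H/K_*)^{1/(b-1)}$ | 13.77 | 6.16 | 3.01 |

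## 5 Conclusions

The increase in variance caused by bias adjustment in the ARGI model cannot be avoided uniformly over jump laws. At small bias, halving the bias range multiplies the minimal worst-case variance by about $2^{(2-b)/(b-1)}$. Under regular variation, removing the bias locally forces errors at least as dispersed as a stable law. The constants of the Huber procedure, however, can be improved substantially.

Some questions remain open. We have no closed form for the frontier between the ranges of Theorem 3 and Corollary 1(b), and we have not determined the largest $b_0$ in Theorem 4. Our estimators concern $\vartheta$. Sharp constants for all four GARCH parameters under general martingale difference errors are not covered.

## A Appendix

### A.1 Preliminary lemmas

Write $\pi(g)=\int g\,d\pi$, and let $\boldsymbol\delta_x$ be the unit mass at $x$. For a Poisson process $\{\xi_k\}$ with finite intensity $\pi$ and bounded $f,g$, the sum $\sum_kf(\xi_k)$ has mean $\pi(f)$ and variance $\pi(f^2)$. Also,
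$$E\prod_k\{1-g(\xi_k)\}=e^{-\pi(g)},\qquad E\Big[\sum_kf(\xi_k)\prod_l\{1-g(\xi_l)\}\Big]=\pi(f-fg)\,e^{-\pi(g)}. \tag{A.1}$$
The first lemma is the inequality of Chapman and Robbins (1951) in our setting.

**Lemma 1.** *If $d\nu'=g\,d\nu$ with $0\le g\le1$ and $\mathrm{Var}_\nu(T)<\infty$, then*
$$(E_{\nu'}T-E_\nu T)^2\le\mathrm{Var}_\nu(T)\big[\exp\{n\nu((1-g)^2)\}-1\big].$$

**Proof of Lemma 1.** By Assumption 1(a), the joint law of the Poisson process and the data has likelihood ratio $\Lambda=e^{n\nu(1-g)}\prod_kg(J_k^2)$. By (A.1), $E_\nu\Lambda^2=\exp\{n\nu((1-g)^2)\}$. Apply the Cauchy-Schwarz inequality to $\mathrm{Cov}_\nu(T,\Lambda)$. ∎

**Lemma 2.** *Suppose that Assumption 1(b) holds with $\epsilon_m=o(r_n)$, and let $a_n$ be a fixed positive multiple of $n^{1/b}$. Let $g$ be bounded and Lipschitz on $[0,\infty)$, with $g(0)=0$ and a bounded second derivative near zero. Then*
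$$\sup_{\nu\in\mathcal N}\Big\|\sum_{d=1}^ng(JV_d/a_n)-\sum_kg(J_k^2/a_n)\Big\|_2\to0.$$

**Proof of Lemma 2.** Replacing $JV_d$ by $Q_d$ costs at most $Cn\epsilon_m/a_n=o(1)$. The conditions on $g$ give
$$|g(x+x')-g(x)-g(x')|\le C(x\wedge1)(x'\wedge1).$$
Let $\xi_k=J_k^2/a_n$. By induction, the remaining difference is at most $C\sum(\xi_k\wedge1)(\xi_l\wedge1)$, summed over pairs of jumps on the same day.

Put $q_j=\int\{(y/a_n)\wedge1\}^j\nu(dy)$. The sum over pairs has mean $nq_1^2/2$ and variance $n(q_2^2/2+q_2q_1^2)$. On $\mathcal N$, Hölder's inequality gives $\vartheta\le v^{1/b}\bar\lambda^{1-1/b}$. Hence $q_1\le Cn^{-1/b}$, and $q_2\le va_n^{-b}\le C/n$. Since $b<2$, the mean and the variance both tend to zero. ∎

### A.2 Proof of Theorem 1

Fix $s>0$, and let $g(y)=sy/(1+sy)$. For $t\in[0,1]$, set $d\nu_t=(1-tg)^2d\nu$. If $t<t'$, then $\nu_{t'}\le\nu_t\le\nu$ and
$$\int\Big(1-\frac{d\nu_{t'}}{d\nu_t}\Big)^2d\nu_t=\int\frac{\{(1-tg)^2-(1-t'g)^2\}^2}{(1-tg)^2}\,d\nu\le4(t'-t)^2\nu(g^2).$$
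Apply Lemma 1 on $N$ equal subintervals of $[0,1]$, sum, and let $N\to\infty$. This gives
$$|E_{\nu_1}T-E_\nu T|\le2\delta\sqrt{n\nu(g^2)}\le n\delta^2s+\nu(g^2)/s.$$
Also $\vartheta(\nu)-\vartheta(\nu_1)=\int y(2g-g^2)\,d\nu$. Since $g/s=y(1-g)$,
$$\mathrm{bias}_{\nu_1}(T)-\mathrm{bias}_\nu(T)\ge\int\{y(2g-g^2)-yg(1-g)\}\,d\nu-n\delta^2s=\int yg\,d\nu-n\delta^2s.$$
Take the supremum over $s$. ∎

### A.3 Proof of Theorem 2

Let $\psi_s(y)=y/(1+sy)$, $A=n^2\delta^2$ and $s_0=1/(\eta\sqrt A)$. Define
$$G(s)=\sum_{d=1}^n\psi_s(Q_d)+As,\qquad F=\min_{s\ge s_0}G(s).$$
The function $G$ is convex, with $G'(s)=A-\sum_d\psi_s(Q_d)^2$. Each $\psi_s$ is 1-Lipschitz, so $\|\hat\vartheta_\delta-F/n\|_2\le\epsilon_m$. It remains to study $F$, which is a bounded function of the i.i.d. variables $Q_d$.

*Variance.* Let $F_d$ be the value of $F$ when $Q_d$ is replaced by zero, and let $s_d$ be the corresponding minimizer. Then
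$$0\le F-F_d\le\psi_{s_d}(Q_d),\qquad \sum_{j\ne d}\psi_{s_d}(Q_j)^2\le A,$$
where the last inequality is the first-order condition at $s_d$. Let $s'=\min_{1\le d\le n}s_d$. Since $\psi_s$ decreases in $s$ and $\psi_s\le1/s$,
$$\sum_d(F-F_d)^2\le\sum_d\psi_{s'}(Q_d)^2\le A+s_0^{-2}=A(1+\eta^2).$$
The Efron-Stein inequality states that $\mathrm{Var}(F)\le\sum_dE(F-F_d)^2$ whenever $F_d$ does not depend on $Q_d$ (Boucheron et al., 2013, Theorem 3.1). This proves the variance bound.

*Upper bound on the bias.* We have $F\le G(s_0)\le\sum_dQ_d+\sqrt A/\eta$.

*Lower bound on the bias.* Let $\bar s$ be the smallest $s\ge s_0$ with $nE\psi_s(Q_1)^2\le2A$.

For $s\ge\bar s$, the ratio $\psi_s(y)/\psi_{\bar s}(y)=(1+\bar sy)/(1+sy)$ lies in $[0,1]$ and is nonincreasing in $y$. Let $Q_{(1)}\le\dots\le Q_{(n)}$ be the order statistics, and let $e_d$ be independent random signs. Symmetrization, Abel summation and Doob's $L^2$ inequality give
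$$E\sup_{s\ge\bar s}|G(s)-EG(s)|\le2E\max_{k\le n}\Big|\sum_{d\le k}e_d\psi_{\bar s}(Q_{(d)})\Big|\le4\sqrt{2A}.$$

If $\bar s>s_0$, then $W=\sum_d\psi_{\bar s}(Q_d)^2$ has mean $2A$ and variance at most $2A/\bar s^2$. For $s_0\le s\le\bar s$, convexity gives
$$G(s)\ge G(\bar s)-\bar s(A-W)_+\ge G(\bar s)-\bar s\,\frac{(W-2A)^2}{4A}.$$
The last term has expectation at most $1/(2\bar s)\le\sqrt A/2$. Combining the two ranges of $s$, we obtain
$$EF\ge\inf_{s>0}EG(s)-7\sqrt A.$$

Finally, $|\psi_s''|\le2s$ implies $\psi_s(\sum_ky_k)\ge\sum_k\psi_s(y_k)-2s\sum_{k<l}y_ky_l$. Applied to the squared jumps of one day, this gives $E\psi_s(Q_1)\ge\nu(\psi_s)-s\vartheta^2$. Therefore
$$\frac{EG(s)}n\ge\vartheta-\int\frac{sy^2}{1+sy}\,d\nu+(n\delta^2-\vartheta^2)s\ge\vartheta-\mathcal D(\nu,n\delta^2-\vartheta^2).\qquad∎$$

### A.4 Proof of Corollary 1

The function $x^{2-b}/(1+x)$ has maximum $\sqrt{K_*}$, attained at $x=(2-b)/(b-1)$. Hence, for $\nu\in\mathcal N$,
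$$\mathcal D(\nu,w)\le\sup_{s>0}\{\sqrt{K_*}\,vs^{b-1}-ws\}=(K_*v\,w^{1-b})^{1/(2-b)}. \tag{A.2}$$
Equality holds for $\nu=vy^{-b}\boldsymbol\delta_y$ with $y^{2-b}=w/\{(b-1)^2v\}$. This measure belongs to $\mathcal N$ when $w\ge w_0$. Theorem 1 with $n\delta^2=\max\{n\mathsf V(T),w_0\}$ proves (a).

For (b), let $D_n$ be the right side of (A.2) at $w=n\delta_n^2$. Then $D_n/\delta_n$ is a constant multiple of $(r_n/\delta_n)^{b/(2-b)}$, so it diverges. Moreover, $n\delta_n^2\to\infty$ and $\vartheta$ is bounded on $\mathcal N$. Theorem 2 therefore gives
$$\mathsf B(\hat\vartheta_{\delta_n})\le\{1+o(1)\}D_n,\qquad \mathsf V(\hat\vartheta_{\delta_n})\le\{1+\eta^2+o(1)\}\delta_n^2.\qquad∎$$

### A.5 Proof of Theorem 3

The points $\xi_k=J_k^2/a_n$ form a Poisson process whose intensity $\pi$ satisfies $\pi(x^b)\le u$. We measure estimators in units of $a_n/n=u^{-1/b}r_n$, so that the target is $\pi(x)$. Both $\pi=0$ and $\pi=u\boldsymbol\delta_1$ come from members of $\mathcal N$.

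**Part (a).** If the bias range is at most $u-cp$, the means of $T$ under these two intensities differ by at least $cp$. Lemma 1 with $g=0$ shows that the variance under $u\boldsymbol\delta_1$ is at least $c^2p^2/(e^u-1)=c^2p(1-p)$.

**Part (b).** Let $F=\sum_kf(\xi_k)+c(1-\Pi)$, where $\Pi=\prod_k\{1-\chi(\xi_k)\}$. Since $\chi(1)=1$ and $f(1)=0$, the two intensities above give exactly the stated bias range and variance. We show that no other $\pi$ does worse.

*Constants.* We have $p\le u\le1/48$ and $2p\le(1-c)/6$. Hence
$$\zeta:=(1-2p)e^{1-c}\ge1.$$
For $x\le x_0$, it follows that $x^2\le c^2e^{c-1}x^b\le c^2\chi_0(x)^2$, so $\psi(x)=x$. For $x\ge x_0$, we have $f(x)=0$. Everywhere $f\ge0$ and
$$t(x):=\chi(x)/x^b\le\bar t_0:=x_0^{1-b}/c.$$
Because $(b-1)/(2-b)=c/\{2(1-c)\}$ and $-c\log c\le1-c$, we have $x_0^{1-b}=c^{-c/(1-c)}e^{c/2}\le e^{3/2}$. Thus
$$1\le\bar t_0,\qquad c\bar t_0\le\tfrac92,\qquad u\bar t_0\le\tfrac38(1-c). \tag{A.3}$$

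*Bias.* By (A.1),
$$\Delta(\pi):=\pi(x)-EF=\pi(x-f)-c\{1-e^{-\pi(\chi)}\}\ge\pi(x-\psi)\ge0.$$
The functional $\Delta$ is convex. The measure $\pi$ is a mixture of the zero measure and the measures $ux^{-b}\boldsymbol\delta_x$, with weights $x^b\pi(dx)/u$. By Jensen's inequality, it suffices to prove
$$\Delta_x:=ux^{-b}\{x-f(x)\}-c\{1-e^{-ut(x)}\}\le u-cp\qquad\text{for all }x>0.$$
Note that $u-cp\ge(1-c)u$. There are three cases.

(i) If $\psi(x)=x$, then $x-f(x)=c\chi(x)$. By (A.3),
$$\Delta_x=c\{ut(x)-1+e^{-ut(x)}\}\le\tfrac12c(u\bar t_0)^2\le\tfrac{27}{32}(1-c)u.$$

(ii) If $x\ge x_1$, then $\Delta_x\le ux^{1-b}\le(1-c)u$.

(iii) Otherwise $f(x)=0$ and $\chi(x)=\chi_0(x)$, which solves $\chi^2-2p\chi=(1-2p)x^b$. Substituting $\chi=tx^b$ gives
$$x^{-b/2}=z(t):=\frac t{\sqrt{1-2p+2pt}},\qquad \Delta_x=h(t):=uz(t)^c-c(1-e^{-ut}).$$
We have
$$h'(t)=uce^{-ut}\{R(t)-1\},\qquad R(t)=e^{ut}z(t)^{c-1}z'(t),\qquad z'(t)=\frac{1-2p+pt}{(1-2p+2pt)^{3/2}}.$$
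The function $z'$ is positive and decreasing, and $z'/z\ge1/(2t)$. By (A.3),
$$(\log R)'(t)\le u-\frac{1-c}{2t}<0\qquad\text{on }(0,\bar t_0].$$
Since $R(1)=e^u(1-p)=1$, the maximum of $h$ on this interval is $h(1)=u-cp$.

*Variance.* Put $A_1=\pi(\chi)$, $A_2=\pi(\chi^2)$ and $A_3=\pi(\psi^2/c^2-\chi^2)\ge0$. By (A.1),
$$\mathrm{Var}(F)=c^2e^{-2A_1}(e^{A_2}-1)+\pi(f^2)+2ce^{-A_1}\pi(f\chi)\le c^2\{e^{-2A_1}(e^{A_2}-1)+A_3\}.$$
We claim that
$$\chi^2-2p\chi+\zeta(\psi^2/c^2-\chi^2)\le(1-2p)x^b.$$
For $x\le x_0$, the left side is at most $\zeta x^2/c^2\le(1-2p)x^b$. For $x>x_0$, the term with $\zeta$ vanishes and $0\le\chi\le\chi_0$, so the claim follows from the equation for $\chi_0$.

Integrating the claim gives $A_2+\zeta A_3\le M$, where $M=(1-2p)u+2pA_1$. Hence
$$\mathrm{Var}(F)/c^2\le e^{-2A_1}(e^{A_2}-1)+(M-A_2)/\zeta.$$
For fixed $A_1$, the right side is convex in $A_2\in[0,M]$, so it suffices to check the endpoints.

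At $A_2=M$, put $w=e^{-2(A_1-u)}$. The value is
$$(1-p)\{w^{1-p}-(1-p)w\}\le p(1-p),$$
by the arithmetic-geometric mean inequality.

At $A_2=0$, we use $A_1\le u\bar t_0$, $1-2p\ge23/24$ and (A.3). The value is
$$\frac M\zeta\le u\exp\Big\{c-1+\frac{2u\bar t_0}{1-2p}\Big\}\le ue^{-5(1-c)/23}\le ue^{-2u}\le p(1-p).$$
This proves (b).

**Part (c).** Lemma 2 applies to $f$ and to each power $\chi^j$. It remains to treat the product.

Expand $\Pi=\sum_{j\ge0}(-1)^jE_j$, where $E_j$ is the $j$-th elementary symmetric function of the numbers $\chi(\xi_k)$. Each $E_j$ is a fixed polynomial in the power sums $\sum_k\chi(\xi_k)^i$, and $0\le E_j\le\{\sum_k\chi(\xi_k)\}^j/j!$. Each power sum has a uniformly bounded mean. The same expansion holds for the product $\hat\Pi$ computed from the $JV_d$. Hence $\hat\Pi-\Pi\to0$ in probability, uniformly on $\mathcal N$.

Since $\chi$ is bounded, (A.1) gives $E\Pi^4\le e^{C\pi(\chi)}\le C$. After $\hat\Pi$ is clipped to $[-L,L]$, its $L^2$ distance from $\Pi$ is therefore at most $o(1)+C/L$, uniformly on $\mathcal N$. A diagonal choice $L=L_n\to\infty$ proves (c). ∎

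### A.6 Proof of Theorem 4

The maximizer $u$ of $u^c(1+e^{u/2})^{-2}$ satisfies $u=c(1+\rho)$, where $\rho=e^{-u/2}$. In particular, $u<2c<2$. We use the normalization of Section A.5 with this $u$. The claimed risk becomes $u^2(1+e^{u/2})^{-2}=c^2\rho^2$.

*Lower bound.* Under $\pi=u\boldsymbol\delta_1$, no jump occurs with probability $\rho^2$. On that event, the data have the same law as under $\pi=0$. Suppose that both risks are at most $R$. With norms taken under $\pi=0$,
$$u\le\|T\|_2+\|u-T\|_2\le\sqrt R\,(1+1/\rho).$$
Hence $R\ge c^2\rho^2$.

*Upper bound.* Let $g(x)=(x-\tfrac45x^b)\mathbf 1\{x\le3c\}$, and define
$$T=c\rho+c\,\mathbf 1\{\xi_k>3c\text{ for some }k\}+\sum_kg(\xi_k).$$
As $b\downarrow1$, we have $c\to0$, $\rho\to1$ and $(3c)^{b-1}\to1$. Substituting $x=3cz$ with $0<z\le1$ shows that $c^{-1}\sup_xg(x)^2/x^b\to3/25$. Thus there is $b_0>1$ such that, for $b\le b_0$,
$$g(x)^2\le\frac{cx^b}8,\qquad \frac1b-\frac45\ge\frac3{16},\qquad \rho^2\ge\frac9{10}.$$

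Given $\pi$, put
$$a=\pi((3c,\infty)),\qquad w=\frac1c\int_{x\le3c}x^b\,d\pi,\qquad y=\frac1c\int_{x>3c}x\,d\pi+\frac45w.$$
The indicator and the sum in $T$ are independent, so
$$E\{T-\pi(x)\}^2/c^2\le G(y)+w/8,\qquad G(y)=(y-\rho)^2+(1-e^{-a})(1+2\rho-2y).$$
Let $z=a-u$ and $\bar y=1+\rho+z/2$. Young's inequality $x\le x^b/b+c/2$, together with $\pi(x^b)\le u$ and $1/b=1-c/2$, gives
$$3a+\tfrac45w\le y\le\bar y-\tfrac3{16}w.$$
In particular $3a\le2+a/2$, so $z\le a\le4/5$.

If $y\le\rho+1/2$, we use $1-e^{-a}\le y/3$ and $w\le5y/4$ to obtain
$$G(y)+\frac w8-\rho^2\le y\Big\{y-2\rho+\frac{1+2\rho-2y}3+\frac5{32}\Big\}\le y\Big\{\frac12-\rho+\frac5{32}\Big\}\le0.$$

If $y>\rho+1/2$, then $G(y)+w/8\le G(y)+\frac23(\bar y-y)$. For fixed $a$, the right side is convex in $y\in[\rho+1/2,\bar y]$. At the left endpoint it equals $1/4+(1+z)/3\le0.85<\rho^2$. At the right endpoint it equals
$$\frac{z^2}4+\rho^2e^{-z}(1+z)=\rho^2-z^2\Big\{\rho^2\int_0^1se^{-zs}ds-\frac14\Big\}.$$
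By Jensen's inequality, the integral is at least $\frac12e^{-2z/3}\ge\frac12e^{-8/15}>0.29$. The expression is therefore at most $\rho^2$. ∎

### A.7 Proof of Theorem 5

Expectations are under $\nu_0$. Let $\pi_n$ be the intensity of the points $\xi_k=J_k^2/a_n$, and let $\bar Z_n=\sum_k\xi_k-\pi_n(x)$. By Karamata's theorem, for $h>0$ and $q<b$,
$$\int_{x\le h}x^2\,d\pi_n\to\frac{b\,h^{2-b}}{2-b},\qquad \int_{x>h}x^q\,d\pi_n\to\frac{b\,h^{q-b}}{b-q}.$$
Splitting the sum at $x=1$ shows that $\bar Z_n$ is bounded in $L^q$ for every $q<b$. Hence $\|\bar Z_n\|_q\to\|S\|_q$, and $E\ell_0(\bar Z_n)\to E\ell_0(S)$ for Lipschitz $\ell_0$.

For $M\ge1$, define
$$\phi_M(x)=\min\{(x-1/M)_+,M\},\qquad \Sigma_n=\sum_k\phi_M(\xi_k),\qquad S_n=\Sigma_n-\lim_{j\to\infty}E\Sigma_j.$$
We have $x-\phi_M(x)=(x\wedge M^{-1})+(x-M-M^{-1})_+$. Bounding the first compensated sum in $L^2$ and the second in $L^1$ gives
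$$\limsup_nE|\bar Z_n-S_n|\le C(M^{b/2-1}+M^{1-b})=:\Delta_M. \tag{A.4}$$
For $0\le z\le\varepsilon/M$, the function $z\phi_M$ belongs to $\Phi$. The likelihood ratio of $\nu_{n,z\phi_M}$ is $e^{-z\Sigma_n}/Ee^{-z\Sigma_n}$, and its denominator has a positive limit.

**Part (a).** We have $EZ_n\to0$, so the claim holds for affine $\ell$. Any other convex $\ell$ dominates an affine function plus a positive multiple of $|x|$. If the lower limit is finite, we may therefore pass to a subsequence that attains it and along which $E|Z_n|$ is bounded.

Let $U_n=Z_n-\bar Z_n=(n/a_n)(T_n-\bar\vartheta_n)$. Since $\bar\vartheta_n$ is unbiased under every $\nu$, the hypothesis gives
$$E[U_ne^{-z\Sigma_n}]\to0,\qquad 0\le z\le\varepsilon/M. \tag{A.5}$$
As functions of $z$, these expectations are analytic and uniformly bounded on $\{\mathrm{Re}\,z>0\}$. By Vitali's theorem, (A.5) extends to all $z\ge0$. The Weierstrass theorem, applied in the variable $e^{-\Sigma_n}\in[0,1]$, then yields
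$$E[U_nH(\Sigma_n)]\to0\qquad\text{for every }H\text{ continuous on }[0,\infty]. \tag{A.6}$$

Let $\ell_0\le\ell$ be convex, continuously differentiable and $L$-Lipschitz. Then
$$\ell(Z_n)\ge\ell_0(S_n)+\ell_0'(S_n)(Z_n-S_n)\ge\ell_0(\bar Z_n)-2L|\bar Z_n-S_n|+\ell_0'(S_n)U_n.$$
The function $\ell_0'$ is bounded and monotone, so (A.6) applies to the last term. With (A.4),
$$\liminf_nE\ell(Z_n)\ge E\ell_0(S)-2L\Delta_M.$$
Let $M\to\infty$. Then let $\ell_0$ increase to $\ell$, for example through the infimal convolutions of $\ell$ with large multiples of a fixed Huber loss. Monotone convergence proves the inequality.

For the last claim, $(T_n+\bar\vartheta_n)/2$ also satisfies the hypothesis. Hence $\liminf_n\|(Z_n+\bar Z_n)/2\|_q\ge\|S\|_q$. The norms of $Z_n$ and $\bar Z_n$ both tend to $\|S\|_q$, so the uniform convexity of $L^q$ gives $\|Z_n-\bar Z_n\|_q\to0$.

**Part (b).** Fix $M$. Along a subsequence, $(Z_n,\bar Z_n,\Sigma_n)$ converges in distribution to some $(Z,S,\Sigma)$. The variable $Z$ is integrable by the hypothesis at $\phi=0$.

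Let $0\le z\le\varepsilon/M$. Then $Z_{n,z\phi_M}=Z_n+d_n$, where $d_n=\int x(1-e^{-z\phi_M})\,d\pi_n$ converges to a finite limit $d$. Under $\nu_{n,z\phi_M}$, the limit law of $Z_{n,z\phi_M}$ is the law of $Z+d$ reweighted by $e^{-z\Sigma}/Ee^{-z\Sigma}$. Thus $E[(Z+d)e^{-z\Sigma}]=0$.

Unbiasedness of $\bar\vartheta_n$ gives $E[(\bar Z_n+d_n)e^{-z\Sigma_n}]=0$. By uniform integrability, $E[(S+d)e^{-z\Sigma}]=0$. Subtracting, we obtain
$$E[(Z-S)e^{-z\Sigma}]=0,$$
which is (A.5) for the limit variables. Fatou's lemma gives (A.4) for them as well. The argument following (A.5) now yields $E\ell(Z)\ge E\ell(S)$. ∎

### A.8 Proof of Proposition 1

Write $\tau=\tau_n$, and take $n$ so large that $\tau>\bar t$. Let
$$H=\frac1n\sum_d(JV_d\wedge\tau),\qquad H_0=\frac1n\sum_k(J_k^2\wedge\tau),\qquad \hat p=\frac1n\sum_d\mathbf 1\{JV_d>\tau\}.$$
The first-order condition is $\hat\vartheta_H=\min\{\bar t,\ n^{-1}\sum_dJV_d\wedge(\hat\vartheta_H+\tau)\}$. Hence
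$$|\hat\vartheta_H-H|\le\bar t\,\hat p+(H-\bar t)_+.$$

Lemma 2 with $g(x)=x\wedge1$ gives $\|H-H_0\|_2=o(r_n)$. With $g(x)=(x\wedge1)^2$, it gives $\|\hat p\|_2=O(1/n)$. The fourth central moment of $H_0$ is $O(r_n^4)$, and $EH_0\le\vartheta$. So $\|(H_0-\bar t)_+\|_2=O(r_n^2)$. Therefore $\|\hat\vartheta_H-H_0\|_2=o(r_n)$, uniformly on $\mathcal N$.

Now consider $(\tau/n)\sum_kg(J_k^2/\tau)$ with $g(x)=x\wedge1$ or $g(x)=x\wedge x^{b/2}$. Its bias is nonpositive and vanishes at $\nu=0$. For large $n$,
$$n\mathsf V=v\tau^{2-b}\max_x\frac{g(x)^2}{x^b}=v\tau^{2-b},\qquad \mathsf B=v\tau^{1-b}\max_x\frac{x-g(x)}{x^b},$$
because the one-atom measures that attain these values belong to $\mathcal N$.

The last maximum is $(b-1)^{b-1}b^{-b}$ for the first $g$ and $(1-c)c^{c/(1-c)}$ for the second. Raising them to the power $2-b$ gives $K_H$ and $K_0$. The second maximum is attained at some $x>1$, where $x-x^{b/2}<x-1$, so $K_0<K_H$. Finally, $K_*\le K_0$ follows from Corollary 1(a). ∎
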